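# ON THE POSSIBLE CONVERGENCE CURVES OF THE KRASNOSEL'SKIĬ–MANN ITERATION

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Hilbert space, the residuals $r_k$ of the Krasnosel'skiĭ–Mann iteration for a nonexpansive mapping with a fixed point satisfy $(1-2\alpha_k)r_k\le r_{k+1}\le r_k$ and $\sum_k\alpha_k(1-\alpha_k)r_k^2<\infty$. The known little-$o$ rate is a consequence of these facts. We prove a converse in infinite dimensions, for arbitrary relaxation parameters $\alpha_k\in[0,1]$: every nonnegative sequence with these properties is a residual sequence up to a factor tending to one. In general the factor cannot be removed. For norm-preserving mappings, and for the Douglas–Rachford method applied to two closed convex cones, we determine the residual sequences exactly. For instance, a positive sequence $\{e_k\}$ arises from the unrelaxed Douglas–Rachford method for two such cones in $\ell^2$ if and only if $\sum_ke_k^2<\infty$ and $\inf_k(e_{k+1}^{-2}-e_k^{-2})>0$.

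2020 *Mathematics subject classification*: primary 47H09; secondary 47H05, 47J26, 90C25.

*Keywords and phrases*: Krasnosel'skiĭ–Mann iteration, prescribed residuals, nonexpansive, proximal point algorithm, Douglas–Rachford method.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$ and let $T:C\to C$ be a nonexpansive mapping with a fixed point. Given $x_0\in C$ and $\{\alpha_k\}\subset[0,1]$, the Krasnosel'skiĭ–Mann (KM) iteration [17, 18] is

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kT(x_k),\quad k=0,1,2,\ldots.\tag{1.1}$$

We call $\{\|(I-T)(x_k)\|\}$ the *residual sequence*, and write $\tau_k:=\alpha_k(1-\alpha_k)$ and $\sigma_k:=\sum_{j=0}^k\tau_j$.

When $\sigma_k\to\infty$, the residuals are $O(1/\sqrt{\sigma_k})$ by a theorem of Cominetti *et al.* [9]. Davis and Yin [10] obtained a little-$o$ rate when $\inf_k\tau_k>0$, and Matsushita [19] proved the rate $o(1/\sqrt{\sigma_k})$ without this restriction. A stochastic extension is given in [8]. In the other direction, examples show that the exponent $1/2$ cannot be increased [6, 10], and sharp worst-case constants are known in several settings [5, 14]. These results bound the residuals from one side. They do not say which sequences occur.

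Matsushita's proof uses only that the residuals are nonincreasing and square-summable with weights $\tau_k$. This paper asks whether anything is lost in that reduction: *which sequences are residual sequences?* For the GMRES method, the corresponding question was answered by Greenbaum *et al.* [13]. We know of no earlier treatment for (1.1).

Call a sequence $\{r_k\}\subset[0,\infty)$ *admissible* if

$$(1-2\alpha_k)r_k\le r_{k+1}\le r_k\quad(k\in\mathbb N)\qquad\text{and}\qquad\sum_{k=0}^\infty\tau_kr_k^2<\infty.\tag{1.2}$$

The lower bound is vacuous when $\alpha_k\ge1/2$, and then (1.2) consists of precisely the two properties used in [19]. Call an admissible sequence *strictly admissible* if, for some $c>0$,

$$r_k^2-r_{k+1}^2\ge c\,\tau_kr_k^4\quad(k\in\mathbb N).\tag{1.3}$$

Both notions are invariant under multiplication by positive constants, and every residual sequence is admissible. For infinite-dimensional $H$ and arbitrary $\{\alpha_k\}\subset[0,1]$, we prove the following.

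- Every admissible sequence is a residual sequence up to a factor $1+o(1)$ (Theorem 3.2). Thus (1.2) describes all residual sequences up to asymptotic equivalence.
- The residual sequences of norm-preserving nonexpansive mappings are exactly the strictly admissible sequences (Theorem 3.4).

In both results, $T$ can be taken to be the product of the reflections in a closed convex cone and a closed subspace. We also show that some admissible sequences are not exact residual sequences of any nonexpansive mapping with a fixed point. For general mappings we obtain necessary conditions and sufficient conditions for exact realisation, but not a full characterisation.

Section 2 contains three lemmas, and Section 3 contains the results for the KM iteration. Sections 4 and 5 treat the proximal point algorithm and the Douglas–Rachford method.

## 2. Preliminaries

We write $\mathbb N$ for the nonnegative integers, $a^+:=\max\{a,0\}$ and $\rightharpoonup$ for weak convergence. For $f\in C^3[0,1]$, put $\|f\|_{C^3}:=\max_{0\le j\le3}\|f^{(j)}\|_\infty$. The letter $M$ denotes absolute constants.

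For a nonempty closed convex cone $K\subset H$, let $P_K$ be the metric projection onto $K$ and let $R_K:=2P_K-I$. Then $p=P_K(x)$ if and only if

$$p\in K,\qquad\langle x-p,p\rangle=0,\qquad\langle x-p,q\rangle\le0\quad(q\in K).\tag{2.1}$$

The mapping $R_K$ is nonexpansive. By (2.1), it is also positively homogeneous and *norm-preserving*, that is, $\|R_K(x)\|=\|x\|$ for all $x\in H$.

For a maximal monotone $A:H\to2^H$, put $J_A:=(I+A)^{-1}$ and $R_A:=2J_A-I$. The mappings $R_A$ are exactly the nonexpansive mappings of $H$ into itself, and $\operatorname{Fix}(R_A)=A^{-1}(0)$. The resolvent of the normal cone operator $N_K$ is $P_K$. These facts can be found in [2].

The first lemma is standard.

**Lemma 2.1.** *Let $\{x_k\}$ be given by (1.1), let $u\in\operatorname{Fix}(T)$, and put $v_k:=(I-T)(x_k)$ and $r_k:=\|v_k\|$. Then*

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\tau_kr_k^2,\tag{2.2}$$

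*with equality if $\|T(x_k)-u\|=\|x_k-u\|$, and*

$$(1-\alpha_k)\|v_{k+1}-v_k\|^2\le\alpha_k(r_k^2-r_{k+1}^2).\tag{2.3}$$

*Moreover, $\{r_k\}$ is admissible.*

**Proof.** The identity

$$\|x_{k+1}-u\|^2=(1-\alpha_k)\|x_k-u\|^2+\alpha_k\|T(x_k)-u\|^2-\tau_kr_k^2$$

gives (2.2), its equality case and the summability in (1.2). Since $v_{k+1}-(1-\alpha_k)v_k=T(x_k)-T(x_{k+1})$,

$$\|v_{k+1}-(1-\alpha_k)v_k\|\le\alpha_kr_k.$$

Squaring gives (2.3), and the triangle inequality gives the rest of (1.2). □

The next lemma produces a cone and a subspace from a sequence of vectors.

**Lemma 2.2.** *Let $\{y_k\}$ and $\{g_k\}$ be sequences in a real Hilbert space $E$ and put $z_k:=y_k+g_k$. Suppose that, for all $k,m,n\in\mathbb N$,*

$$z_{k+1}=z_k-2\alpha_kg_k,\qquad\langle y_k,g_k\rangle=0,\qquad\langle y_m,g_n\rangle+\langle y_n,g_m\rangle\le0.\tag{2.4}$$

*Let $K\subset E\times E$ be the closed convex cone generated by the points $(y_k,g_k)$, let $V:=E\times\{0\}$ and let $T:=R_VR_K$. Then $x_k:=2^{-1/2}(z_k,z_k)$ satisfies (1.1), and*

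$$P_K(x_k)=2^{-1/2}(y_k,g_k),\qquad\|x_k\|=\|z_k\|,\qquad\|(I-T)(x_k)\|=2\|g_k\|.$$

**Proof.** We have $(z_k,z_k)-(y_k,g_k)=(g_k,y_k)$. By (2.4), this vector is orthogonal to $(y_k,g_k)$ and has nonpositive inner product with every generator of $K$. Hence $P_K(z_k,z_k)=(y_k,g_k)$ by (2.1), and $R_K(z_k,z_k)=(y_k-g_k,g_k-y_k)$. Since $R_V$ changes the sign of the second coordinate,

$$T(z_k,z_k)=(z_k-2g_k,z_k-2g_k).$$

The assertions follow from this and the first relation in (2.4). □

The inequality in (2.4) will come from a sine transform whose positivity survives small perturbations, at all frequencies at once.

**Lemma 2.3.** *There is a constant $\delta\in(0,1/2]$ with the following property. If $P\in C^3[0,1]$ and $\varphi\in C^4[0,1]$ are real functions with $\varphi(0)=0$, $\|P-1\|_{C^3}\le\delta$ and $\|\varphi'-1\|_{C^3}\le\delta$, then*

$$\int_0^1t(1-t)^3P(t)\sin(h\varphi(t))\,dt\ge0\quad(h\ge0).\tag{2.5}$$

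**Proof.** Let $X$ be the space of $f\in C^3[0,1]$ with $f(0)=f(1)=f'(1)=f''(1)=0$, and put $S_f(h):=\int_0^1f(t)\sin(ht)\,dt$. For $f\in X$ and $h>0$, three integrations by parts give

$$S_f(h)=-h^{-3}\Big(f''(0)+\int_0^1f'''(t)\cos(ht)\,dt\Big).\tag{2.6}$$

Together with $|\sin(ht)|\le h$, this shows that

$$|S_f(h)|\le2\|f\|_{C^3}\min\{h,h^{-3}\}.\tag{2.7}$$

For $f_0(t):=t(1-t)^3$, formula (2.6) reads

$$S_{f_0}(h)=6h^{-5}(h^2-4+h\sin h+4\cos h).$$

This is positive for $h>3$, because then $h^2-4>\sqrt{h^2+16}$. It is positive for $0<h\le3$ because the integrand defining $S_{f_0}(h)$ is positive on $(0,1)$. Also, $S_{f_0}(h)/h\to1/60$ as $h\to0$ and $h^3S_{f_0}(h)\to6$ as $h\to\infty$. Hence there is $c_0>0$ such that

$$S_{f_0}(h)\ge c_0\min\{h,h^{-3}\}\quad(h>0).\tag{2.8}$$

Now let $\chi:[0,1]\to[0,1]$ be the inverse of $\varphi/\varphi(1)$. A change of variable shows that the integral in (2.5) is $S_f(h\varphi(1))$, where

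$$f:=((f_0P)\circ\chi)\,\chi'.$$

Since $\chi(0)=0$ and $\chi(1)=1$, we have $f\in X$. From $\chi'=\varphi(1)/(\varphi'\circ\chi)$ and the chain rule, $\|\chi'-1\|_{C^3}=O(\delta)$, and therefore $\|f-f_0\|_{C^3}=O(\delta)$, with absolute implied constants. Choose $\delta$ so small that $\|f-f_0\|_{C^3}\le c_0/2$. Then (2.5) follows from (2.8) and from (2.7) applied to $f-f_0$. □

**Remark 2.4.** The passage from $(y,g)$ to $(g,y)$ in Lemma 2.2 is a conic form of Fitzpatrick's representation of monotone operators by convex functions [11]. The nonnegativity of $S_{f_0}$ expresses Askey's result [1] that $((1-\|x\|)^+)^3$ is positive definite on $\mathbb R^3$.

## 3. Krasnosel'skiĭ–Mann iteration

Both main theorems use one family of orbits. Let $E$ be the space of complex functions on $[0,1]$ that are square-integrable for the probability measure $d\nu:=4(1-t)^3\,dt$. We regard $E$ as a real Hilbert space, with $\langle f,g\rangle:=\operatorname{Re}\int f\bar g\,d\nu$. Note that $\int t^2\,d\nu=1/15$.

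Given $\{\mu_k\}\subset[0,\infty)$, put $a_k:=(1-2\alpha_k)\mu_k$ and define functions of $t$ by

$$z_0:=1,\qquad y_k:=\frac{z_k}{1+i\mu_kt},\qquad g_k:=i\mu_kt\,y_k,\qquad z_{k+1}:=(1+ia_kt)\,y_k.\tag{3.1}$$

Then $z_k=y_k+g_k$, and the first two relations in (2.4) hold. Write $q_\mu(t):=4\mu^2t^2/(1+\mu^2t^2)$. Since $\mu_k^2-a_k^2=4\tau_k\mu_k^2$,

$$4|g_k|^2=q_{\mu_k}|z_k|^2,\qquad|z_{k+1}|^2=(1-\tau_kq_{\mu_k})|z_k|^2.\tag{3.2}$$

**Lemma 3.1.** *There is an absolute constant $\eta_0\in(0,1/8]$ such that the following statements hold whenever $\{\mu_k\}$ is admissible and $\mu_0^2+\sum_k\tau_k\mu_k^2\le\eta^2$, where $0<\eta\le\eta_0$.*

(i) *The functions $|y_k|^2$ converge pointwise and equal $1+O(\eta^2)$, with an absolute implied constant. Also, $|z_k|\ge1/2$.*

(ii) *The sequences (3.1) satisfy (2.4).*

(iii) *If $\sum_k\alpha_k\mu_k=\infty$, then $z_k$, $y_k$ and $g_k$ converge weakly to $0$.*

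**Proof.** In (i) and (ii), all implied constants are absolute.

(i) By (3.2), $|y_k|^2$ is the restriction to $[0,1]$ of

$$Q_k(\zeta):=\frac1{1+\mu_k^2\zeta^2}\prod_{l<k}(1-\tau_lq_{\mu_l}(\zeta)).$$

On the disc $|\zeta|<2$ we have $|\mu_l^2\zeta^2|\le4\eta^2\le1/16$ and $\sum_l\tau_l|q_{\mu_l}(\zeta)|=O(\eta^2)$. So $Q_k$ is holomorphic there and $Q_k=1+O(\eta^2)$. In particular, $|z_k|\ge|y_k|\ge1/2$ if $\eta_0$ is small. Pointwise convergence holds because $\{\mu_k\}$ and $\{|z_k(t)|\}$ are nonincreasing.

(ii) It remains to prove the inequality in (2.4) for $m<n$. Since $y_{l+1}=y_l(1+ia_lt)/(1+i\mu_{l+1}t)$, we have $y_n\bar y_m=Pe^{-i\psi}$, where $P:=\sqrt{Q_mQ_n}$ and

$$\psi(t):=\sum_{l=m}^{n-1}\big(\arctan(\mu_{l+1}t)-\arctan(a_lt)\big)=\sum_{l=m}^{n-1}\int_{a_l}^{\mu_{l+1}}\frac{t}{1+s^2t^2}\,ds.$$

Consequently,

$$\langle y_m,g_n\rangle+\langle y_n,g_m\rangle=(\mu_m-\mu_n)\int t\operatorname{Im}(y_n\bar y_m)\,d\nu=-(\mu_m-\mu_n)\int tP\sin\psi\,d\nu.\tag{3.3}$$

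The upper bound in (1.2) gives $\mu_m\ge\mu_n$. The lower bound says that $a_l\le\mu_{l+1}$, so all terms of

$$h:=\sum_{l=m}^{n-1}(\mu_{l+1}-a_l)$$

are nonnegative. If $h=0$, then $\psi=0$ and (3.3) vanishes.

If $h>0$, then $\varphi:=\psi/h$ is an average of the functions $t/(1+s^2t^2)$ with $|s|\le\eta$. Thus $\varphi(0)=0$, and $\varphi$ extends holomorphically to $|\zeta|<2$ with $\varphi(\zeta)=\zeta+O(\eta^2)$. For small $\eta_0$, the function $P$ is also holomorphic on this disc, with $P=1+O(\eta^2)$. By Cauchy's estimates,

$$\|P-1\|_{C^3}+\|\varphi'-1\|_{C^3}=O(\eta^2).$$

If $\eta_0$ is small enough, Lemma 2.3 applies and shows that (3.3) is nonpositive.

(iii) In the same way, for large $k$ we have $z_k=|z_k|e^{-ih_k\varphi_k}$, where

$$h_k:=\sum_{l<k}(\mu_l-a_l)=2\sum_{l<k}\alpha_l\mu_l\to\infty,\qquad\|\varphi_k'-1\|_{C^3}\le\tfrac12.$$

For each $\xi\in C^1[0,1]$, one integration by parts gives $\int_0^1\xi e^{-ih_k\varphi_k}\,dt\to0$. By density, $e^{-ih_k\varphi_k}\rightharpoonup0$ in $E$. The functions $|z_k|$ converge in $E$ to a bounded function, so $z_k\rightharpoonup0$. Finally, $(1+i\mu_kt)^{-1}$ converges uniformly, so $y_k\rightharpoonup0$ and $g_k=z_k-y_k\rightharpoonup0$. □

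Every infinite-dimensional Hilbert space contains an isometric copy of $E\times E$, so it is enough to construct examples in $E\times E$. Since $R_VR_K$ is positively homogeneous, we may also multiply an orbit by any positive constant.

**Theorem 3.2.** *Let $H$ be infinite dimensional, let $\{\alpha_k\}\subset[0,1]$, let $\{r_k\}$ be admissible and let $\epsilon\in(0,1)$. Then there exist a closed convex cone $K$, a closed subspace $V$ and a point $x_0\in H$ such that the sequence (1.1) with $T:=R_VR_K$ satisfies*

$$\|(I-T)(x_k)\|=\theta_kr_k,\qquad|\theta_k-1|\le\epsilon\quad(k\in\mathbb N),\qquad\lim_{k\to\infty}\theta_k=1,$$

*and*

$$\|x_0\|^2\le\frac M\epsilon\Big(r_0^2+\sum_{k=0}^\infty\tau_kr_k^2\Big).\tag{3.4}$$

*If $\sum_k\alpha_kr_k=\infty$, then in addition $\{x_k\}$ and $\{P_K(x_k)\}$ converge to $0$ weakly but not strongly.*

**Proof.** If $r_0=0$, take $x_0=0$. Otherwise, put

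$$N:=\Big(r_0^2+\sum_k\tau_kr_k^2\Big)^{1/2},\qquad\eta:=c_1\sqrt\epsilon,\qquad\mu_k:=\eta r_k/N,$$

where $c_1\in(0,\eta_0]$ is an absolute constant to be chosen. Lemmas 3.1 and 2.2 give an orbit of some $R_VR_K$ that starts at a unit vector and has residuals

$$2\|g_k\|=2\mu_kL_k,\qquad L_k:=\Big(\int t^2|y_k|^2\,d\nu\Big)^{1/2}.$$

By Lemma 3.1(i) and dominated convergence, $L_k$ tends to a limit $L$, and $L_k=15^{-1/2}(1+O(\eta^2))$ uniformly in $k$. For small $c_1$, it follows that $L\ge1/4$ and $|L_k/L-1|\le\epsilon$.

Multiply the orbit by $N/(2\eta L)$. The residuals become $\theta_kr_k$ with $\theta_k:=L_k/L$, and $\|x_0\|\le2N/\eta$, which is (3.4). The last assertion follows from Lemma 3.1(iii) and $\|y_k\|^2+\|g_k\|^2=\|z_k\|^2\ge1/4$. □

If $\sum_k\alpha_kr_k<\infty$, every orbit with residuals $(1+o(1))r_k$ has finite length and converges strongly. By Theorem 3.2, no other asymptotic behaviour of the residuals guarantees strong convergence. When $\alpha_k\ge1/2$ and $r_k\to0$, none excludes it either.

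**Corollary 3.3.** *Let $H$ be infinite dimensional, let $\{\alpha_k\}\subset[1/2,1]$ and let $\{r_k\}$ be admissible with $r_k\to0$. Then some mapping $R_VR_K$ as above has a strongly convergent orbit (1.1) with residuals $(1+o(1))r_k$.*

**Proof.** Put $b_n:=r_n^2-r_{n+1}^2$. Then

$$\sum_nb_n(1+\sigma_n)=r_0^2+\sum_k\tau_kr_k^2<\infty,$$

so there are $\epsilon_n\in(0,1)$ with $\epsilon_n\to0$ and $\sum_nb_n(1+\sigma_n)/\epsilon_n<\infty$. The sequence equal to $\sqrt{b_n}$ for $k\le n$ and to $0$ for $k>n$ is admissible. Apply Theorem 3.2 to it in $\ell^2$, with accuracy $\epsilon_n$, and take the Hilbert direct sum over $n$.

By (3.4), the initial points form a vector of the direct sum. The squared residual at step $k$ is $(1+o(1))\sum_{n\ge k}b_n=(1+o(1))r_k^2$. Each component of the orbit is eventually constant and has nonincreasing norm, so the orbit converges strongly. □

For norm-preserving mappings the answer is exact.

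**Theorem 3.4.** *Let $H$ be infinite dimensional and let $\{\alpha_k\}\subset[0,1]$. For $\{r_k\}\subset[0,\infty)$, the following are equivalent.*

(i) *The sequence $\{r_k\}$ is strictly admissible.*

(ii) *It is a residual sequence of $R_VR_K$ for some closed convex cone $K$ and some closed subspace $V$ of $H$.*

(iii) *It is a residual sequence of some norm-preserving nonexpansive mapping $T:H\to H$.*

*In this case, let $D$ be the least nonnegative number such that*

$$r_0\le2D,\qquad\sum_{k=0}^\infty\tau_kr_k^2\le D^2,\qquad\tau_kr_k^4\le D^2(r_k^2-r_{k+1}^2)\quad(k\in\mathbb N).\tag{3.5}$$

*Every orbit in* (iii) *has $\|x_0\|\ge D$. The orbit in* (ii) *can be chosen so that $\|x_0\|\le MD$ and the last assertion of Theorem 3.2 holds.*

**Proof.** Clearly, (ii) implies (iii).

Assume (iii). Then $T(0)=0$, so Lemma 2.1 shows that $\{r_k\}$ is admissible and

$$\|x_{k+1}\|^2=\|x_k\|^2-\tau_kr_k^2.\tag{3.6}$$

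We claim that

$$r_{k+1}\|x_k\|\le r_k\|x_{k+1}\|.\tag{3.7}$$

This is trivial if $x_{k+1}=0$, so suppose that $x_{k+1}\ne0$, and hence $x_k\ne0$. Since $T$ is nonexpansive and norm-preserving, $\langle T(x),T(y)\rangle\ge\langle x,y\rangle$. Thus $T$ does not increase the angle $\angle(x,y)\in[0,\pi]$ between nonzero vectors. As $x_{k+1}$ lies on the segment from $x_k$ to $T(x_k)$,

$$\begin{aligned}\angle(x_{k+1},T(x_{k+1}))&\le\angle(x_{k+1},T(x_k))+\angle(T(x_k),T(x_{k+1}))\\&\le\angle(x_{k+1},T(x_k))+\angle(x_k,x_{k+1})=\angle(x_k,T(x_k)).\end{aligned}$$

Since $r_j=2\|x_j\|\sin(\frac12\angle(x_j,T(x_j)))$ for $j=k,k+1$, this proves (3.7). Squaring and using (3.6),

$$\tau_kr_k^4\le\|x_k\|^2(r_k^2-r_{k+1}^2)\le\|x_0\|^2(r_k^2-r_{k+1}^2).$$

Also, $r_0\le2\|x_0\|$ and $\sum_k\tau_kr_k^2\le\|x_0\|^2$. Hence (i) holds and $D\le\|x_0\|$.

Now assume (i). If $D=0$, take $x_0=0$. Otherwise, after scaling, we may suppose that $D=\eta_0/7$, so that $D\le1/56$. In (3.1), the function $z_k$ depends only on $\mu_0,\ldots,\mu_{k-1}$. Put

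$$F_k(\mu):=\int q_\mu|z_k|^2\,d\nu,$$

which is continuous in $\mu$. We choose $\mu_k\in[0,1]$ inductively so that

$$F_k(\mu_k)=r_k^2,\qquad a_k^+\le\mu_{k+1}\le\mu_k.\tag{3.8}$$

Since $F_0(0)=0$ and $F_0(1)\ge2/15\ge r_0^2$, a suitable $\mu_0$ exists. Suppose that $\mu_0,\ldots,\mu_k$ have been chosen. By (3.2), $|z_k|\le1$ and

$$\int(1-|z_k|^2)\,d\nu=\sum_{j<k}\tau_jr_j^2\le D^2.$$

Therefore $\int t^2|z_k|^2\,d\nu\ge1/15-D^2\ge1/16$. Since $q_\mu(t)\ge2\mu^2t^2$ for $\mu\le1$, it follows that

$$\mu_k^2\le8F_k(\mu_k)=8r_k^2.\tag{3.9}$$

We now evaluate $F_{k+1}$ at the ends of $[a_k^+,\mu_k]$. If $a_k>0$, then $q_{a_k}|z_{k+1}|^2=4a_k^2t^2|y_k|^2$ by (3.1). If $a_k\le0$, then $F_{k+1}(a_k^+)=0$. In both cases,

$$F_{k+1}(a_k^+)=\big((1-2\alpha_k)^+\big)^2r_k^2\le r_{k+1}^2.$$

At the other end, (3.2), (3.9), the bound $q_{\mu_k}\le4\mu_k^2$ and (3.5) give

$$F_{k+1}(\mu_k)=r_k^2-\tau_k\int q_{\mu_k}^2|z_k|^2\,d\nu\ge r_k^2-32\tau_kr_k^4\ge r_{k+1}^2,$$

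because $32D^2\le1$. The intermediate value theorem provides $\mu_{k+1}$, and the induction is complete.

By (3.8) and (3.9), $\{\mu_k\}$ is admissible and

$$\mu_0^2+\sum_k\tau_k\mu_k^2\le40D^2\le\eta_0^2.$$

Lemmas 3.1 and 2.2 give an orbit of some $R_VR_K$ with residuals $2\|g_k\|=F_k(\mu_k)^{1/2}=r_k$ and with $\|x_0\|=1=7D/\eta_0$. Finally, $r_k\le2\mu_k$, so Lemma 3.1(iii) applies when $\sum_k\alpha_kr_k=\infty$. □

**Corollary 3.5.** *Let $H$ be infinite dimensional, let $\alpha_k:=\alpha\in(0,1)$ and let $\{r_k\}\subset[0,\infty)$ be such that $\{r_k^2\}$ is convex. Then $\{r_k\}$ is a residual sequence of a nonexpansive mapping with a fixed point if and only if it is admissible.*

**Proof.** Necessity is Lemma 2.1. Suppose that $\{r_k\}$ is admissible and $r_k>0$, and put $\Delta:=r_k^2-r_{k+1}^2$. By convexity, $r_{k+j}^2\ge(r_k^2-j\Delta)^+$. Hence $\Delta>0$ and

$$\infty>\sum_{j=0}^\infty r_j^2\ge\int_0^\infty(r_k^2-s\Delta)^+\,ds=\frac{r_k^4}{2\Delta}.$$

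So (1.3) holds and Theorem 3.4 applies. □

For general mappings, (1.3) can fail at individual steps, but it must hold in an averaged form.

**Proposition 3.6.** *In the setting of Lemma 2.1, suppose that $\alpha_k<1$ for all $k$ and put $d:=\|x_0-u\|$. Then, for $m<n$,*

$$\sum_{k=m}^{n-1}\alpha_kr_k^2\le d\,r_m+d\sum_{k=m}^{n-1}\Big(\frac{\alpha_k}{1-\alpha_k}(r_k^2-r_{k+1}^2)\Big)^{1/2}.\tag{3.10}$$

**Proof.** Put $p_k:=\langle v_k,x_k-u\rangle$. The monotonicity of $I-T$ and (2.2) give $0\le p_k\le dr_k$. Since $x_{k+1}=x_k-\alpha_kv_k$,

$$\alpha_kr_k^2=p_k-p_{k+1}+\langle v_{k+1}-v_k,x_{k+1}-u\rangle.$$

Sum over $k$ and apply (2.3). □

**Remark 3.7.** In (a)–(c), we take $\alpha_k:=1/2$.

(a) The factor $\theta_k$ in Theorem 3.2 cannot be removed, even if all nonexpansive mappings with a fixed point are allowed. Let $r_k:=2^{-2j/3}$ for $2^j\le k+1<2^{j+1}$. This sequence is admissible. With $m=2^j-1$ and $n=2^{j+1}-2$, however, (3.10) would give $(2^j-1)2^{-2j/3}\le2d$ for every $j\ge1$.

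(b) Nonlinear mappings are needed in Theorem 3.2. If $T:H\to H$ is affine, then $\{v_k\}$ is a KM orbit of the linear part of $T$. Lemma 2.1, applied to that orbit, gives $\|v_{n+1}-v_n\|\le\|v_m\|/\sqrt{n-m+1}$. For $m$ and $n$ as in (a), this is incompatible with $\|v_k\|/r_k\to1$.

(c) The factor $1/\epsilon$ in (3.4) has the best possible order among all nonexpansive mappings. Let $\epsilon\le1/2$ and $n\ge1/\epsilon$, and let $r_k$ be $1$ for $k\le n$ and $0$ afterwards. If the residuals lie in $[1-\epsilon,1+\epsilon]$ for $k\le n$, then (3.10) and the Cauchy–Schwarz inequality give $n/8\le d(3/2+2\sqrt{n\epsilon})$. Hence $d\ge\sqrt{n/\epsilon}/28$.

(d) The sufficient condition (1.3), with $c=d^{-2}$, is the termwise form of the necessary condition (3.10) without the boundary term $dr_m$. We leave open the exact description of the residual sequences of general mappings.

(e) The idea of an orbit that drifts through infinitely many directions with decreasing steps, losing little of its norm, goes back to the counterexamples to strong convergence of Genel and Lindenstrauss [12] and Hundal [16]. See [3, 4] for recent examples. The model (3.1) allows both the relaxation parameters and the residuals to be prescribed.

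## 4. Proximal point algorithm

Let $A$ be maximal monotone with $A^{-1}(0)\ne\emptyset$ and let $\{\beta_k\}\subset[0,2]$. The relaxed proximal point algorithm is

$$x_{k+1}=(1-\beta_k)x_k+\beta_kJ_A(x_k),\quad k=0,1,2,\ldots.\tag{4.1}$$

Its rate is measured in [19, Theorem 4.2] by $\|(I-J_A)(x_k)\|$.

**Theorem 4.1.** *The sequence $e_k:=\|(I-J_A)(x_k)\|$ satisfies*

$$(1-\beta_k)e_k\le e_{k+1}\le e_k\quad(k\in\mathbb N),\qquad\sum_{k=0}^\infty\beta_k(2-\beta_k)e_k^2<\infty.\tag{4.2}$$

*Conversely, if $H$ is infinite dimensional and $\{e_k\}\subset[0,\infty)$ satisfies (4.2), then there exist a maximal monotone $A$ with $0\in A(0)$ and a point $x_0$ such that $\|(I-J_A)(x_k)\|=(1+o(1))e_k$.*

**Proof.** Iteration (4.1) is (1.1) with $T=R_A$ and $\alpha_k=\beta_k/2$, and $I-R_A=2(I-J_A)$. The first assertion is therefore Lemma 2.1. For the second, apply Theorem 3.2 to $r_k:=2e_k$ and write the resulting mapping as $R_A$. □

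In particular, when $\beta_k=1$, every nonnegative nonincreasing square-summable sequence occurs asymptotically. For comparison, subdifferentials give a much smaller class, which is easy to describe exactly.

**Proposition 4.2.** *Let $H=\ell^2$, $\beta_k:=1$ and $\{e_k\}\subset[0,\infty)$. Then $e_k=\|(I-J_{\partial f})(x_k)\|$ for all $k$, for some $x_0$ and some proper lower semicontinuous convex $f$ with a minimiser, if and only if $\{e_k\}$ is nonincreasing and $\sum_k(2k+1)e_k^2<\infty$.*

**Proof.** Suppose that $\{e_k\}$ arises in this way and let $u$ minimise $f$. Monotonicity is part of (4.2). From $x_k-x_{k+1}\in\partial f(x_{k+1})$ we obtain $f(x_k)-f(x_{k+1})\ge e_k^2$, and then

$$2\sum_{j>k}e_j^2\le2(f(x_{k+1})-f(u))\le\|x_k-u\|^2-\|x_{k+1}-u\|^2-e_k^2.$$

Summing gives $\sum_k(2k+1)e_k^2\le\|x_0-u\|^2$.

Conversely, put $w_n:=(e_n^2-e_{n+1}^2)^{1/2}$, $f(\xi):=\sum_nw_n|\xi_n|$ and $x_0:=((n+1)w_n)_n$. Then $f$ is continuous and convex, and $\|x_0\|^2=\sum_k(2k+1)e_k^2<\infty$. The iterates are $x_k=((n+1-k)^+w_n)_n$, so $\|x_k-x_{k+1}\|^2=\sum_{n\ge k}w_n^2=e_k^2$. □

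**Remark 4.3.** The necessity in Proposition 4.2 is the classical energy argument (compare [6, 15]). The next section shows that convexity brings no such gain to the Douglas–Rachford method.

## 5. Douglas–Rachford method

Let $A$ and $B$ be maximal monotone with $(A+B)^{-1}(0)\ne\emptyset$ and let $\{\gamma_k\}\subset[0,2]$. The Douglas–Rachford (DR) method is

$$x_{k+1}=x_k+\gamma_k(J_BR_A(x_k)-J_A(x_k)),\quad k=0,1,2,\ldots.\tag{5.1}$$

This is (1.1) with $T=R_BR_A$ and $\alpha_k=\gamma_k/2$, and $T$ has a fixed point [2]. Following [19, Section 5], we measure the progress of the shadow sequence $\{J_A(x_k)\}$ by the *DR residuals*

$$\|J_A(x_k)-J_BR_A(x_k)\|=\tfrac12\|(I-R_BR_A)(x_k)\|.\tag{5.2}$$

By Lemma 2.1, the DR residuals $e_k$ always satisfy

$$(1-\gamma_k)e_k\le e_{k+1}\le e_k\quad(k\in\mathbb N),\qquad\sum_{k=0}^\infty\gamma_k(2-\gamma_k)e_k^2<\infty.\tag{5.3}$$

**Theorem 5.1.** *Let $H$ be infinite dimensional, let $\{\gamma_k\}\subset[0,2]$ and let $\{e_k\}\subset[0,\infty)$.*

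(i) *There exist closed convex cones $K$ and $V$ and a point $x_0$ for which (5.1), with $A=N_K$ and $B=N_V$, has DR residuals exactly $e_k$ if and only if (5.3) holds and, for some $c>0$,*

$$e_k^2-e_{k+1}^2\ge c\,\gamma_k(2-\gamma_k)e_k^4\quad(k\in\mathbb N).\tag{5.4}$$

(ii) *If (5.3) holds, then there exist such $K$, $V$ and $x_0$ with DR residuals $(1+o(1))e_k$.*

*In both existence statements, $V$ can be taken to be a subspace. If $\sum_k\gamma_ke_k=\infty$, it can also be arranged that $\{x_k\}$ and $\{J_A(x_k)\}$ converge to $0$ weakly but not strongly.*

**Proof.** For closed convex cones, $J_A=P_K$ and $R_BR_A=R_VR_K$ is norm-preserving. With $r_k:=2e_k$ and $\alpha_k:=\gamma_k/2$, conditions (5.3) and (5.4) are equivalent to (1.2) and (1.3). In view of (5.2), the assertions follow from Theorems 3.4 and 3.2. □

**Corollary 5.2.** *Let $H$ be infinite dimensional and let $\gamma_k:=1$. A positive sequence $\{e_k\}$ is the sequence of DR residuals for some pair of closed convex cones and some initial point if and only if*

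$$\sum_{k=0}^\infty e_k^2<\infty\qquad\text{and}\qquad\inf_{k\in\mathbb N}\Big(\frac1{e_{k+1}^2}-\frac1{e_k^2}\Big)>0.$$

**Proof.** If (5.4) holds, then $e_{k+1}^{-2}-e_k^{-2}\ge ce_k^2/e_{k+1}^2\ge c$. Conversely, if the infimum is $c'>0$, then $\{e_k\}$ is decreasing and $e_k^2-e_{k+1}^2\ge c'e_k^4/(1+c'e_0^2)$. Now apply Theorem 5.1(i). □

**Remark 5.3.**

(a) For each $p>1/2$, Davis and Yin [10] found two subspaces and an initial point whose unrelaxed DR residuals are bounded below by a multiple of $(k+1)^{-p}$. Theorem 5.1 shows that, once one subspace is replaced by a cone, every asymptotic behaviour possible for two maximal monotone mappings with $(A+B)^{-1}(0)\ne\emptyset$ occurs. By Remark 3.7(b), two subspaces do not suffice for this.

(b) The failure of strong convergence is not itself new. Bùi and Combettes [7] established it for maximal monotone mappings. For convex sets, it is the subject of the 2026 preprint 'A convex feasibility problem for which Douglas–Rachford converges only weakly', of which Patrinos is an author; we know this preprint only from its citation in [4]. Theorem 5.1 adds that the failure can accompany any prescribed asymptotic behaviour satisfying (5.3) and $\sum_k\gamma_ke_k=\infty$. The last condition is necessary, since $\|x_{k+1}-x_k\|$ is $\gamma_k$ times the DR residual.
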